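# RIDGE OR CHAOS: THE LONG-RUN DYNAMICS OF FEATURE LEARNING WITH RESET AND EARLY-STOPPED HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a fixed feature map, early stopping, resetting and ridge regression regularize a linear head in much the same way. We show that this similarity ends once the features are trained against the head. We consider every head given by an analytic, possibly random, spectral filter, and prove a dichotomy. If the filter has the first two moments of a mixture of ridge filters, feature learning is a gradient flow for every architecture. For every other filter, feature learning is dynamically universal. Three tanh neurons, with Gaussian inputs and a suitable polynomial target, then have an attracting manifold on which training approximates any prescribed nonsingular flow on a closed manifold, while the feature-target alignment follows any prescribed positive function. A form of universality also holds for all sufficiently wide normalized networks, from random initialization, with probability tending to one. Normalized gradient descent with periodic resets is on the universal side for every reset period and head step size, already with two neurons. Hence its features have no long-term limit in general, and no nonconstant smooth measure of alignment is monotone for it.

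## 1 INTRODUCTION

When the representation is fixed, the regularization of a linear predictor is well understood. Ridge regression, early-stopped gradient descent and their relatives are spectral filters of the feature covariance, and one theory covers them all (Bauer et al., 2007; Yao et al., 2007). Within this theory ridge is a comparatively weak choice, because it saturates on smooth targets (Li et al., 2023).

In a neural network the head has a second role: it determines the gradient received by the hidden layers. Anonymous (2026) exploit this role. They normalize the feature map, reset the head every $T$ steps, and prove that the feature-target alignment $Q$ increases over any fixed horizon when the step sizes are small enough. They leave open the long-term limit of the features and of $Q$. Behind this lies a general question: for which ways of fitting the head does feature learning optimize anything at all? We answer it for analytic spectral filters. Ridge regression and its mixtures optimize an explicit objective, and every other choice can produce essentially arbitrary dynamics.

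### 1.1 Related Work: Heads, Resets and Learning Dynamics

**Fixed features.** The risk of early-stopped gradient flow is at most a constant multiple of that of ridge regression (Ali et al., 2019). Under Poisson resetting, the stationary mean of gradient flow equals the ridge estimator (Jolakoski, 2026). Both procedures nevertheless fall on the opposite side of our dichotomy from ridge.

**Two-timescale training and resets.** If the head solves a ridge problem exactly, the envelope theorem makes feature learning a gradient flow (Golub & Pereyra, 1973; Marion & Berthier, 2023; Galashov et al., 2025). This is the easy implication of Theorem 3.1, and our contribution is its converse. Resetting the last layers is used in transfer learning, reinforcement learning and meta-learning (Li et al., 2020; Nikishin et al., 2022; Kao et al., 2022). The alignment guarantees of Atanasov et al. (2022) and Anonymous (2026) concern linear networks and finite horizons, respectively.

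**Non-conservative dynamics.** First-order meta-learning need not find stationary points of its objective (Fallah et al., 2020), and federated averaging can have periodic orbits (Charles & Rush, 2022). Universality theorems are known for competing species (Smale, 1976), learning in games (Andrade et al., 2021) and potential wells (Tao, 2017). From Tao we take the idea of turning a one-form that is positive along a flow into a metric and applying Nash's embedding theorem. In those works the vector field, payoff matrix or potential is designed directly. In our network theorems the activation, loss and input law are standard, and only the regression target is designed.

### 1.2 Our contributions

**A classification of heads.** Feature learning is a gradient flow for all architectures exactly when the head has the moments of a ridge mixture (Theorem 3.1). The link is Löwner's theorem on operator monotone functions.

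**Universality of all other heads.** Every other head is universal in tanh networks of every width $p\ge3$ (Theorem 3.3). Under normalization, large width and random initialization do not restore convergence (Theorem 3.6). For periodic resets, the fixed-width result also holds in discrete time and on finite samples (Theorem 3.7).

**No long-run alignment law.** Outside the ridge class, no nonconstant smooth function of the feature covariance and the feature-target correlation is always monotone (Corollary 3.5). Under resets, a smooth feature map can learn and forget almost all of the target infinitely often (Theorem 4.1).

## 2 PRELIMINARIES

**Notations.** A feature map $\Phi_\theta:\mathcal X\to\mathbb R^p$ depends smoothly, as an element of $L^2$, on $\theta$ in an open subset of $\mathbb R^D$. For a target $f^*\in L^2$, put
$$\mu=\mathbb E_x[\Phi_\theta f^*],\qquad \Sigma=\mathbb E_x[\Phi_\theta\Phi_\theta^\top],\qquad N=\|\Sigma\|_{\rm HS}>0 .$$
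The loss of a head $\beta$ is $L(\theta,\beta)=\|f^*\|^2-2\beta^\top\mu+\beta^\top\Sigma\beta$. The alignment is $Q=\|\mu\|^2/N$, and the misspecified risk is $\mathcal E_{\rm opt}=\min_\beta L$. A bar refers to the normalized map $\bar\Phi_\theta=N^{-1/2}\Phi_\theta$, so $\bar\mu=N^{-1/2}\mu$ and $\bar\Sigma=\Sigma/N$.

We identify one-forms and vector fields on parameter space through the Euclidean metric. Throughout, $M$ is a closed connected manifold and $X$ is a smooth vector field on $M$ with no zeros. A field with zeros is covered by taking its product with a rotation of the circle.

### 2.1 Head Protocols

**Definition 2.1** (Head protocol)**.** A head protocol is a random function $g:[0,\infty)\to\mathbb R$ whose moments
$$G(a)=\mathbb E\,g(a),\qquad H(a,b)=\mathbb E\,g(a)g(b)$$
are real-analytic near $[0,\infty)$ and $[0,\infty)^2$, with $G(0)>0$. It returns the head $\beta=g(\Sigma)\mu$.

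Examples are ridge regression $g(a)=1/(a+\lambda)$, iterated ridge regression, and gradient flow $g(a)=(1-e^{-\tau a})/a$ stopped at a bounded or exponential random time $\tau$. We call a protocol *polynomial* if $g$ is a polynomial of bounded degree. This covers boundedly many gradient steps from zero, with any preset schedule of step sizes, momentum and weight decay.

**Definition 2.2** (Ridge mixture and defect)**.** A protocol is a *ridge mixture* if, for some probability measure $\nu$ on $(0,\infty]$,
$$G(a)=\int\frac{d\nu(\lambda)}{a+\lambda},\qquad H(a,b)=\int\frac{d\nu(\lambda)}{(a+\lambda)(b+\lambda)} .$$
The *defect* of a protocol is the analytic function
$$\Delta(a,b)=H(a,b)+G[a,b],\qquad G[a,b]=\frac{G(a)-G(b)}{a-b}.$$

### 2.2 The Feature Flow

The *plain feature flow* of a protocol is
$$\dot\theta=-\mathbb E\big[\nabla_\theta L(\theta,\beta)\big|_{\beta=g(\Sigma)\mu}\big].$$
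As in ordinary backpropagation, the head is held fixed when differentiating. The *normalized feature flow* applies the same rule to $\bar\Phi_\theta$. The two vector fields are the pullbacks under $\theta\mapsto(\mu,\Sigma)$ of
$$\omega=\mathbb E[2\beta^\top d\mu-\beta^\top d\Sigma\,\beta],\qquad \beta=g(\Sigma)\mu, \tag{1}$$
$$\bar\omega=\mathbb E\Big[\frac{2\beta^\top d\mu}{\sqrt N}-\frac{\beta^\top d\Sigma\,\beta}{N}\Big]-\bar\mu^\top R(\bar\Sigma)\bar\mu\,\frac{dN}{N},\qquad \beta=g(\bar\Sigma)\bar\mu, \tag{2}$$
where $R(a)=G(a)-aH(a,a)$. The expectations can be written as Cauchy integrals of $G$ and $H$ against resolvents, so both forms are analytic.

The *reset algorithm* of Anonymous (2026) repeats the following block. It sets $\beta=0$ and then performs $T$ times
$$\beta\leftarrow\beta-\eta_1\nabla_\beta\bar L(\theta,\beta),\qquad \theta\leftarrow\theta-\eta_2\nabla_\theta\bar L(\theta,\beta).$$
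One block moves $\theta$ by $\eta_2TV(\theta)+O(\eta_2^2)$, where $V$ is the normalized field of the polynomial protocol
$$g(a)=\frac{1-(1-2\eta_1a)^t}{a},\qquad t\sim\mathrm{Unif}\{1,\dots,T\}. \tag{3}$$

A compact invariant manifold is *normally attracting* if the linearized dynamics contracts its normal bundle exponentially, and faster than it contracts any tangent vector. Every nearby orbit is then exponentially asymptotic to an orbit on the manifold.

A *tanh network* of width $p$ has features $\tanh(w_j^\top x)$, $j=1,\dots,p$, with $x\sim\mathcal N(0,I_d)$. All weights $W=(w_1,\dots,w_p)$ are trained.

## 3 A DICHOTOMY FOR FEATURE LEARNING

### 3.1 Heads That Optimize an Objective

**Theorem 3.1** (Classification)**.** *Fix a head protocol and either of the two feature flows. The following are equivalent.*

1. *The protocol is a ridge mixture.*
2. *$\Delta\equiv0$.*
3. *The flow is a gradient flow for every feature map and target.*
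4. *No tanh network of width three with a polynomial target has a nonconstant periodic orbit.*

*In this case the plain flow is gradient ascent on*
$$F=\mu^\top G(\Sigma)\mu=\|f^*\|^2-\int\min_\beta\big(L(\theta,\beta)+\lambda\|\beta\|^2\big)\,d\nu(\lambda),$$
*and the normalized flow is gradient ascent on $\bar F=\bar\mu^\top G(\bar\Sigma)\bar\mu$.*

For a ridge mixture and analytic $\theta\mapsto(\mu,\Sigma)$, every trajectory that stays in a compact set therefore converges (Łojasiewicz, 1984). For a single ridge filter, $\lambda\bar F\to Q$ as $\lambda\to\infty$. Alignment is thus the limiting member of the only family of objectives that these protocols can optimize.

**Corollary 3.2** (Ridge mixtures saturate)**.** *A ridge mixture satisfies $1-aG(a)\ge\lambda_0/(a+\lambda_0)$ for all $a\ge0$, where $\lambda_0=1/G(0)$. None of the following is a ridge mixture: a polynomial protocol, stopped gradient flow, or a deterministic filter other than ridge.*

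The inequality says that the mean residual of a ridge mixture is never smaller than that of ridge regression with the same value of $G(0)$. A protocol that improves on this bias at even one eigenvalue is subject to the next theorem.

### 3.2 Population-Level Analysis

**Theorem 3.3** (Universality)**.** *Fix a protocol that is not a ridge mixture, and either feature flow. Let $p\ge3$; width $p=2$ is also allowed for the plain flow and for polynomial protocols. Let $d\ge d_0$, where $d_0$ depends only on $\dim M$. For every $X$, every continuous $h:M\to(0,\infty)$ and every $\varepsilon>0$, there are a polynomial target, a constant $\ell>0$ and a $C^1$ embedding $\jmath:M\to(\mathbb R^d)^p$ such that:*

1. *$\jmath(M)$ is a normally attracting invariant manifold for the feature flow of the tanh network;*
2. *the flow on it is $\dot\xi=\widetilde X(\xi)/\ell$, with $\|\widetilde X-X\|_{C^1}<\varepsilon$;*
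3. *$|Q(\jmath(\xi))-h(\xi)|<\varepsilon$ for all $\xi\in M$.*

A circle gives a stable limit cycle with any prescribed alignment profile. The suspension of a hyperbolic toral automorphism is structurally stable (Katok & Hasselblatt, 1995). It therefore gives an attractor with positive topological entropy and dense periodic orbits.

**Why is a nonzero defect enough?** A form that is not closed may still be a positive multiple of a gradient, and then it cannot drive a cycle. The main calculation excludes this possibility. If $\Delta\not\equiv0$, the force on a single neuron, as a form $\alpha$ in three of its statistics, satisfies the *contact condition* $\alpha\wedge d\alpha\ne0$. A contact form does positive work along a small perturbation of any prescribed motion. We place the perturbed motion in weight space so that it is the direction of steepest work. We then choose the target to make this copy of $M$ attracting.

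**Remark 3.4** (Random resets)**.** Resetting the head to an independent centered random vector adds to the averaged field a term that does not depend on the target. The original term is quadratic in the target. After the target is multiplied by a large constant, the new term is a small perturbation, and the attractor persists.

One might hope that a better measure of representation quality than $Q$ is monotone. The next result rules this out.

**Corollary 3.5** (No monotone alignment measure)**.** *Take a protocol, flow and width as in Theorem 3.3. Let $\mathcal A(\mu,\Sigma)$ be a $C^2$ function on $\mathbb R^p\times\{\Sigma\succ0\}$. If $\mathcal A$ is nondecreasing along the flow for every feature map and target, then $\mathcal A$ is constant.*

Theorem 3.3 concerns an open set of initializations. For wide networks, one target defeats random initialization at all large widths. Let $\pi$ be a rotation-invariant law on $\mathbb R^d$ whose density is positive on a ball $B$ centered at the origin and zero outside it. A truncated Gaussian is an example.

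**Theorem 3.6** (Wide networks from random initialization)**.** *Fix a protocol that is not a ridge mixture, together with $X$, $d\ge d_0$, $\pi$ and $\varepsilon>0$. There are a polynomial target, an open set $\mathcal T$ with $\pi(\mathcal T)>0$, a smooth map $\Pi:\mathcal T\to M$ and a constant $\ell>0$ with the following property. Run the normalized flow of a tanh network from independent weights $w_j(0)\sim\pi$. With probability tending to one as $p\to\infty$, all neurons stay in $B$, every neuron that starts in $\mathcal T$ stays in $\mathcal T$, and for each such neuron $\xi_j(t)=\Pi(w_j(p\ell t))$ satisfies*
$$\|\dot\xi_j(t)-X(\xi_j(t))\|\le\varepsilon\qquad\text{for all }t\ge0 .$$

In particular, for $\varepsilon<\min\|X\|$, a positive fraction of the neurons never converges.

### 3.3 Sample-Level Analysis

The sample version of the reset algorithm uses the empirical loss on $n$ labelled points. It estimates $N^2$ by averaging $\langle\Phi_\theta(z),\Phi_\theta(z')\rangle^2$ over $n'$ independent pairs of inputs. We keep both samples fixed during training and assume centered label noise of finite variance.

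**Theorem 3.7** (The reset algorithm has no long-term limit)**.** *Fix $T\ge1$, $\eta_1>0$, $p\ge2$, and $X,h,\varepsilon,d$ as in Theorem 3.3. There are a polynomial target, a nonempty open set $U$ of initial weights, and $\ell,\eta_*>0$ such that the following holds for all $\eta_2\in(0,\eta_*)$. The map given by $\lceil\ell/(T\eta_2)\rceil$ consecutive blocks has a normally attracting invariant copy of $M$ that attracts $U$. On it, the map is $\varepsilon$-close in $C^1$ to the time-one map of $X$, and $|Q-h|<\varepsilon$. The same holds for the sample version, with probability tending to one as $n,n'\to\infty$.*

*In particular, for every $A>1$, the target can be chosen so that, from all of $U$, the weights stay bounded while*
$$\liminf Q<1,\qquad \limsup Q>A .$$

**Remark 3.8** (Relation to finite-horizon monotonicity)**.** The theorems of Anonymous (2026) choose $\eta_1$ after the target, the initial point and the horizon, so there is no contradiction. Theorem 3.7 shows that no positive $\eta_1$ works for all targets, even when $T=1$ and $\eta_2$ is arbitrarily small.

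## 4 SPECIAL CASE: LEARNING AND FORGETTING THE WHOLE TARGET

The preceding theorems do not control the norm of the target, so the oscillation may involve a small part of its variance. For general smooth feature maps it can involve almost all of it.

**Theorem 4.1** (Prescribed risk)**.** *Consider the normalized flow of the reset protocol (3), with any $T$ and $\eta_1$. Let $h:M\to(0,1)$ be continuous and $\varepsilon>0$. There are a target with $\|f^*\|=1$ and a smooth feature map with $p=2$ whose flow has a normally attracting invariant copy of $M$. On it, the vector field is exactly $X$, and*
$$|Q-h|<\varepsilon,\qquad |\mathcal E_{\rm opt}-(1-h)|<\varepsilon .$$

On a circle, the misspecified risk can therefore come arbitrarily close to both $0$ and $1$ in every period. The decrease of $\mathcal E_{\rm opt}$ proved by Anonymous (2026) for the full-matrix model depends on that parameterization.

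## 5 CONCLUSION

Among analytic spectral heads, ridge mixtures are the only ones for which feature learning always ascends an objective. Every other head, including periodic resetting, can reproduce arbitrary dynamics in a small standard network.

These are worst-case statements. Our targets depend on the protocol, we do not bound their degree, and the fraction of moving neurons in Theorem 3.6 may be small. How often such behavior occurs on natural data remains open. The results show that a convergence theorem for resets must restrict the target or the architecture, or let the head step size depend on them.

## A PROOFS

We use four classical theorems.

- **Löwner** (1934). If $\varphi\in C^1(0,\infty)$ and its divided difference $\varphi[a,b]$ is a positive semidefinite kernel, then $\varphi[a,b]=\kappa+\int_{[0,\infty)}\frac{d\nu(\lambda)}{(a+\lambda)(b+\lambda)}$ for some $\kappa\ge0$ and some positive measure $\nu$.
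- **Darboux** (see Geiges, 2008). A contact form in dimension three equals $dz_3+z_1dz_2$ in suitable local coordinates.
- **Nash** (1956). A closed Riemannian manifold has a smooth isometric embedding in $\mathbb R^k$, where $k$ depends only on its dimension.
- **Persistence** (Fenichel, 1971; Hirsch et al., 1977). Suppose a $C^1$ vector field or local diffeomorphism has a closed normally attracting invariant manifold. Then so does every sufficiently $C^1$-close system. The new manifold attracts a fixed neighborhood of the old one, and tends to it in $C^1$ as the perturbation tends to zero.

### A.1 Proof of Theorem 3.1 and Corollary 3.2

*Proof.* Statement 1 gives statement 2 by substitution. Conversely, suppose $\Delta\equiv0$. Then
$$-G'(a)=H(a,a)\ge G(a)^2 .$$
Hence $G$ is nonincreasing, and $(1/G)'\ge1$ wherever $G\neq0$. If $G$ were negative at some point, it would remain negative while $1/G$ increased past zero, which is impossible. Therefore
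$$0\le G(a)\le\frac1{a+1/G(0)}. \tag{4}$$

The divided difference of $-G$ is the positive semidefinite kernel $H$, so Löwner's theorem represents $H$ by some $\kappa$ and $\nu$. By (4), $G(a)=\int_a^\infty H(s,s)\,ds$. This forces $\kappa=0$ and gives $G(a)=\int d\nu(\lambda)/(a+\lambda)$. Since $aG(a)\le1$, the mass of $\nu$ is at most one. Since $G(0)<\infty$, there is no atom at zero. Placing the remaining mass at $\lambda=\infty$ proves statement 1.

For $\beta=(\Sigma+\lambda)^{-1}\mu$ we have
$$d\big(\mu^\top(\Sigma+\lambda)^{-1}\mu\big)=2\beta^\top d\mu-\beta^\top d\Sigma\,\beta .$$
The form (1) depends only on $G$ and $H$. Statement 1 therefore gives $\omega=dF$ and $\bar\omega=d\bar F$, which is statement 3. A gradient flow has no nonconstant periodic orbit, so 3 implies 4. If 1 fails, Theorem 3.3 on a circle shows that 4 fails. The proof of that theorem uses only the equivalence of 1 and 2.

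The inequality in Corollary 3.2 is (4). A polynomial $G$ with $G(0)>0$ cannot satisfy (4). Stopped gradient flow has $\Delta(0,0)=\mathbb E\tau^2/2>0$. For a deterministic filter, $\Delta(a,a)=0$ reads $g'=-g^2$, whose solutions with $g(0)>0$ are the ridge filters. □

### A.2 Three Construction Lemmas

The first lemma is a corrugation argument in the style of convex integration (Gromov, 1986). For a circle it is the classical approximation of curves by transverse curves (Geiges, 2008).

**Lemma A.1** (Positive work)**.** *Let $\alpha$ be a contact form on an open set $O\subset\mathbb R^3$. Every continuous $Z_0:M\to O$ is a uniform limit of smooth maps $Z:M\to O$ with $(Z^*\alpha)(X)>0$.*

*Proof.* We may assume that $Z_0$ is smooth. Since $X$ has no zeros, $M$ has a finite cover by open sets $O_i$, each carrying a function $\tau$ with $X\tau=1$. We take them so small that $Z_0(\overline{O_i})$ lies in a Darboux chart. Choose $\chi_i\in C_c^\infty(O_i)$ with $\sum_i\chi_i^2=1$, and fix $A>1+\max|(Z_0^*\alpha)(X)|$.

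We modify the map on each $O_i$ in turn. Let $(z_1,z_2,z_3)$ be the current map in the chart. Put $\chi=\chi_i$ and $\phi=2A\tau/\delta^2$, and set
$$\tilde z_1=z_1+\delta\chi\cos\phi,\qquad \tilde z_2=z_2+\delta\chi\sin\phi,\qquad \tilde z_3=z_3-\delta\chi z_1\sin\phi-\tfrac14\delta^2\chi^2\sin2\phi .$$
Then
$$\tilde z_1X\tilde z_2=z_1Xz_2+\tfrac{2A}{\delta}\chi z_1\cos\phi+2A\chi^2\cos^2\phi+O(\delta),$$
$$X\tilde z_3=Xz_3-\tfrac{2A}{\delta}\chi z_1\cos\phi-A\chi^2\cos2\phi+O(\delta).$$
Thus the map moves by $O(\delta)$, while $(Z^*\alpha)(X)$ increases by $A\chi_i^2+O(\delta)$. Choose each $\delta$ small after the preceding modifications have been fixed. The maps then remain in the required charts, and the total increase is at least $A-1$ everywhere. □

We write a weight as $w=(r_1,r_2,\rho\,\mathbf n)$, with $\rho>0$ and $\mathbf n$ a unit vector of $\mathbb R^{d-2}$.

**Lemma A.2** (Embedding)**.** *Let $\zeta$ be a one-form on $M$ with $\zeta(X)>0$. Then there is a Riemannian metric $\mathfrak g$ with $\mathfrak g(X,\cdot)=\zeta$. Moreover, let $r_1,r_2,\rho$ be smooth functions on $M$ with $\rho>0$, and let $d\ge d_0(\dim M)$. There are $\ell>0$ and an embedding $\iota=(r_1,r_2,\rho\,\mathbf n):M\to\mathbb R^d$, with $\mathbf n$ in an open hemisphere, such that*
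$$\langle d\iota\,X,\,d\iota\,Y\rangle=\ell\,\zeta(Y)\qquad\text{for all tangent vectors }Y. \tag{5}$$

*Proof.* Choose any metric on $\ker\zeta$, declare $X$ orthogonal to $\ker\zeta$, and give $X$ squared length $\zeta(X)$. This defines $\mathfrak g$. For large $\ell$,
$$\mathfrak g'=\rho^{-2}(\ell\mathfrak g-dr_1^2-dr_2^2-d\rho^2)$$
is a metric. By Nash's theorem, $(M,\mathfrak g')$ embeds isometrically in a cube $I^k$, for some compact interval $I$.

A sufficiently tight spiral embeds $I$ at unit speed in the open upper hemisphere of the two-sphere of radius $k^{-1/2}$. Apply it in each coordinate. This gives an isometric embedding $\mathbf n$ of $(M,\mathfrak g')$ in an open hemisphere of the unit sphere of $\mathbb R^{3k}$. Take $d_0=3k+2$. The metric induced by $\iota$ is $dr_1^2+dr_2^2+d\rho^2+\rho^2\mathfrak g'=\ell\mathfrak g$, which gives (5). □

Write $\sigma_w(x)=\tanh(w^\top x)$. The target enters the flow of a tanh network only through $c_f(w)=\langle f,\sigma_w\rangle$, because $\mu_j=c_{f^*}(w_j)$. The next proof follows Leshno et al. (1993), with weights and inputs exchanged.

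**Lemma A.3** (Targets)**.** *On any closed ball, every smooth odd function is a $C^2$ limit of functions $c_f$ with $f$ a polynomial.*

*Proof.* The map $f\mapsto c_f$ is bounded from Gaussian $L^2$ to $C^2$ of the ball, and polynomials are dense in $L^2$. It therefore suffices to consider the closure $\mathcal V$ of its range. Taking for $f$ normalized indicators of small balls around $x$ shows that $w\mapsto\tanh(w^\top x)$ lies in $\mathcal V$ for every $x$.

Differentiate $\tanh(t\,w^\top x)$ in $t$ at $t=0$. All odd derivatives of $\tanh$ at zero are nonzero, so $(w^\top x)^k\in\mathcal V$ for every odd $k$. These powers span the odd polynomials, which are $C^2$-dense among smooth odd functions. □

### A.3 Proof of Theorem 3.3

Consider the weights
$$w_1=\rho_1e_1,\qquad w_2=(r_1,0,\rho\,\mathbf n),\qquad w_3=\dots=w_p=\rho_3e_2,$$
where only $w_2$ varies. By independence and oddness, $\Sigma$ is block diagonal. Its first block is
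$$\begin{pmatrix}a&s\\ s&b\end{pmatrix}.$$
The second block is absent when $p=2$. Otherwise it has rank one, with eigenvector $(1,\dots,1)$ and eigenvalue $a_3$. By choosing $\rho_1,\rho,\rho_3$, we can give $a,b,a_3$ any values in $(0,1)$.

The pair $(s,b)$ depends on $(r_1,\rho)$ and not on $\mathbf n$. At $r_1=0$ we have $s=0$, $\partial_\rho s=0$, $\partial_\rho b>0$ and
$$\partial_{r_1}s=\mathbb E[x_1\tanh(\rho_1x_1)]\;\mathbb E[\tanh'(\rho x_3)]>0 .$$
So $(s,b)$ can replace $(r_1,\rho)$ as local coordinates. Put $\mu=(u,m,u',\dots,u')$ with $u,u'$ fixed. Let $\alpha=\alpha_m\,dm+\alpha_s\,ds+\alpha_b\,db$ be the restriction of (1) or (2) to these statistics.

**Lemma A.4** (Contact condition)**.** *Under the hypotheses of Theorem 3.3, one can choose $a,b_0,a_3\in(0,1)$, $u,u'$ and $m_*>0$ with the following property. At every point $(m,0,b_0)$ with $m\ge m_*$, the form $\alpha$ is contact and no coordinate of $\mathbb E\beta$ vanishes.*

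*Proof.* By A.1, $\Delta\not\equiv0$. The coefficient of $\alpha\wedge d\alpha$ is
$$\mathcal C=\alpha_m(\partial_s\alpha_b-\partial_b\alpha_s)+\alpha_s(\partial_b\alpha_m-\partial_m\alpha_b)+\alpha_b(\partial_m\alpha_s-\partial_s\alpha_m).$$

**Plain flow.** Here $(\alpha_m,\alpha_s,\alpha_b)=(2\mathbb E\beta_2,\,-2\mathbb E\beta_1\beta_2,\,-\mathbb E\beta_2^2)$. Let $a\ne b$. First-order perturbation of the spectral projections in $s$ gives
$$\begin{aligned}
\alpha_m&=2G(b)m+2G[a,b]\,us+O(s^2),\\
\alpha_s&=-2H(a,b)\,um+O(s),\\
\alpha_b&=-H(b,b)m^2-2ums\,\frac{H(a,b)-H(b,b)}{a-b}+O(s^2).
\end{aligned} \tag{6}$$
At $s=0$ it follows that $\mathcal C=2um^2J(a,b)$, where
$$J=2G(b)\Big(\partial_b\Delta(a,b)-\frac{\Delta(a,b)-\Delta(b,b)}{a-b}\Big)-2H(a,b)\Delta(b,b)+H(b,b)\Delta(a,b).$$
Inside the large parentheses we replaced $H$ by $\Delta$, using $\partial_bG[a,b]=(G[a,b]-G'(b))/(a-b)$.

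Let $I\subset(0,1)$ be an open interval on which $G>0$, and suppose $J\equiv0$ on $I^2$. Letting $a\to b$ and using the symmetry of $\Delta$ gives $H(b,b)\Delta(b,b)=0$. Since $H(b,b)\ge G(b)^2>0$, we get $\Delta(b,b)=0$. For fixed $a$, the function $Y(b)=(a-b)\Delta(a,b)$ then satisfies
$$2G(b)Y'(b)+H(b,b)Y(b)=(a-b)J=0,\qquad Y(a)=0 .$$
Hence $Y\equiv0$. So $\Delta$ vanishes on $I^2$, and by analyticity everywhere, a contradiction.

Choose distinct $a,b_0\in I$ with $J(a,b_0)\neq0$, any $a_3\in I$, and $u=u'=m_*=1$. The coordinates of $\mathbb E\beta$ are $G(a)u$, $G(b_0)m$ and $G(a_3)u'$, which are nonzero.

**Normalized flow.** Let $p\ge3$. On the positive octant of the unit sphere, each factor of
$$\Delta(a,b_0)\,R(a)\,G(a)\,G(b_0)\,G(a_3)$$
is analytic and not identically zero. Here we use that $(a,b_0)$ ranges over an open quarter disc and that $R(0)=G(0)>0$. Choose a point where the product is nonzero, so that $N=1$. Take $u=1$, and take $u'\neq0$ so small that $\varrho=R(a)+(p-2)u'^2R(a_3)\ne0$.

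At $(m,s,b)=(0,0,b_0)$, formula (2) gives $\alpha_m=\alpha_s=0$ and $\alpha_b=-\varrho b_0$. The normalizer does not depend on $m$, and $\partial_sN=0$ at $s=0$. So (6) still gives $\partial_m\alpha_s-\partial_s\alpha_m=-2\Delta(a,b_0)$ at this point. Therefore
$$\mathcal C(0,0,b_0)=2\varrho\, b_0\,\Delta(a,b_0)\ne0 .$$
Since $\mathcal C(m,0,b_0)$ is a polynomial in $m$, it is nonzero for all large $m$. The coordinates of $\mathbb E\beta$ are nonzero as before.

For $p=2$, the same argument works at a dense set of points of the arc $a^2+b_0^2=1$, unless $\Delta$ vanishes on the whole arc. For a polynomial protocol of exact maximal degree $k$, the top homogeneous part of $\Delta$ is a positive multiple of $(ab)^k$. It is not divisible by $a^2+b^2$. Hence $\Delta$ is not divisible by $a^2+b^2-1$, and does not vanish on the arc. □

*Proof of Theorem 3.3.* **The motion of the statistics.** Multiplying $\mu$ by a constant multiplies (1) and (2) by its square. We may therefore shrink $(u,u',m_*)$ by any common factor. Let $N_0$ be the value of $N$ at $(s,b)=(0,b_0)$. After shrinking,
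$$m_0=\big(N_0h-u^2-(p-2)u'^2\big)^{1/2}>m_*\quad\text{on }M .$$
The map $Z_0=(m_0,0,b_0)$ has alignment $h$. Lemma A.1 gives an arbitrarily close smooth map $Z=(m,s,b)$ such that $\zeta=Z^*\alpha$ is positive on $X$. We take it so close that its alignment is within $\varepsilon/2$ of $h$ and each $\mathbb E\beta_j$ keeps its sign. Convert $(s,b)$ to $(r_1,\rho)$, put $r_2=0$, and apply Lemma A.2. Set
$$\mathcal M=\mathcal K_1\times\dots\times\mathcal K_p,\qquad \mathcal K_2=\iota(M),\qquad \mathcal K_j=\{w_j\}\quad(j\neq2).$$

For any smooth odd function $c$, let $V^c$ be the field on weight space obtained from (1) or (2) by putting $\mu_j=c(w_j)$. It has the form
$$V^c_j=\gamma_j\nabla c(w_j)+E_j .$$
Here $\gamma_j$ is a positive multiple of $\mathbb E\beta_j$, and both $\gamma_j$ and $E_j$ are smooth functions of $W$ and of the values $c(w_1),\dots,c(w_p)$.

The sets $\mathcal K_1,\mathcal K_2,\mathcal K_3$ and their negatives are pairwise disjoint. So there is a smooth odd $c_1$ with $c_1(w_1)=u$, $c_1\circ\iota=m$ and $c_1(w_3)=u'$. The form dual to $V^{c_1}$ restricts to $\zeta$ on $\mathcal M\cong M$. By (5), the tangential component of $V^{c_1}$ along $\mathcal M$ is $X/\ell$.

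**Confinement.** For $\delta>0$, take a smooth odd function that, near each $\mathcal K_j$, equals
$$c^\delta(w)=c_1(w)-\frac{\operatorname{sign}\gamma_j}{2\delta}\operatorname{dist}(w,\mathcal K_j)^2 .$$
Write $W=P+\delta v$, with $P\in\mathcal M$ and $v$ normal to $\mathcal M$ at $P$. Then
$$c^\delta(w_j)=c_1(w_j)-\tfrac\delta2\operatorname{sign}(\gamma_j)\|v_j\|^2,\qquad \nabla c^\delta(w_j)=\nabla c_1(w_j)-\operatorname{sign}(\gamma_j)v_j .$$
These expressions are smooth in $(P,v,\delta)$ up to $\delta=0$. Hence, in $C^1$ on compact subsets of the normal bundle,
$$V^{c^\delta}(P+\delta v)\longrightarrow V^{c_1}(P)-\Gamma(P)v,\qquad \Gamma=\operatorname{diag}(|\gamma_j|I_d)\succ0 . \tag{7}$$
The matrix $\Gamma$ preserves each normal space, because $\mathcal M$ is a product. By Lemma A.3, for each $\delta$ there is a polynomial target whose $c_f$ is arbitrarily $C^2$-close to $c^\delta$. We choose these targets so that their true fields $V_\delta$ also satisfy (7).

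**The attractor.** Let $\Pi$ be the nearest-point projection onto $\mathcal M$. In the coordinates $(P,v)$ and the time $t/\delta$, the flow of $V_\delta$ is
$$P'=\delta\,D\Pi(W)V_\delta(W),\qquad v'=(I-D\Pi(W))V_\delta(W).$$
By (7), this system converges in $C^1$ to
$$P'=0,\qquad v'=-\Gamma(P)\big(v-v_0(P)\big),\qquad v_0=\Gamma^{-1}(I-D\Pi)V^{c_1}.$$
The graph of $v_0$ consists of equilibria and is normally attracting. By persistence, for small $\delta$ the true flow has a normally attracting invariant graph $v_\delta$, with $v_\delta\to v_0$ in $C^1$. In the original time, the motion on this graph is
$$\dot P=D\Pi(P+\delta v_\delta)\,V_\delta(P+\delta v_\delta).$$
By (7), it converges in $C^1$ to $D\Pi(P)V^{c_1}(P)=X/\ell$. The statistics on the graph converge uniformly to those given by $Z$. A sufficiently small $\delta$ therefore gives all three claims. □

### A.4 Proof of Corollary 3.5

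*Proof.* Let $\psi_0,\dots,\psi_p$ be orthonormal functions and $f^*=A\psi_0$. Whenever $\Sigma\succ\mu\mu^\top/A^2$, the feature map
$$\Phi=A^{-1}\mu\,\psi_0+\big(\Sigma-\mu\mu^\top/A^2\big)^{1/2}(\psi_1,\dots,\psi_p)^\top \tag{8}$$
has statistics $(\mu,\Sigma)$. Taking $A$ large, every short segment through a given point of statistic space, with any direction $v$, comes from a feature map with a scalar parameter.

Write $\omega$ for whichever of (1) and (2) is under consideration. For that feature map, $\frac{d}{dt}\mathcal A=d\mathcal A(v)\,\omega(v)$. This is nonnegative for all $v$ only if $\omega$ and $d\mathcal A$ are linearly dependent. On the open set where $d\mathcal A\neq0$ we thus have $\omega=\phi\,d\mathcal A$ for a $C^1$ function $\phi$, and hence $\omega\wedge d\omega=0$.

By Lemma A.4 and continuity, the analytic form $\omega\wedge d\omega$ is not identically zero on the connected set $\mathbb R^p\times\{\Sigma\succ0\}$. So it vanishes on no nonempty open set, and $d\mathcal A\equiv0$. □

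### A.5 Proof of Theorem 3.6

*Proof.* We hold most neurons near their initial positions. They create an almost constant environment, in which the force on any one neuron is a contact form.

**The force on one neuron.** Let $\mu_j=c(w_j)$, and let $\operatorname{av}$ denote the average over neurons. The *environment* consists of
$$\tilde N=\|\operatorname{av}\sigma_w\otimes\sigma_w\|_{\rm HS}=\frac Np,\qquad K=\frac{\operatorname{av}\sigma_w\otimes\sigma_w}{\tilde N},\qquad u=\frac{\operatorname{av}c(w)\sigma_w}{\tilde N},\qquad q=\operatorname{av}c(w)^2 .$$
For a function $\phi$, write $\phi^\flat(a)=(\phi(a)-\phi(0))/a$. Define $S:L^2\to\mathbb R^p$ by $(Sf)_j=\langle\sigma_{w_j},f\rangle$. Then $\bar\Sigma=SS^\top/N$, $K=S^\top S/N$ and $u=S^\top\mu/N$. Therefore
$$\phi(\bar\Sigma)\mu=\phi(0)\mu+S\phi^\flat(K)u,\qquad S^\top\phi(\bar\Sigma)\mu/N=\phi(K)u .$$
Also, the differential of $N$ in $w_j$ equals that of $\langle\sigma_{w_j},K\sigma_{w_j}\rangle$ with $K$ held fixed.

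Substituting in (2) gives $\dot w_j=2\mathcal F(w_j)/(p\tilde N)$. Here $\mathcal F$ is obtained by putting $m=c(w)$ in the following form in $(m,w)$, with the environment held fixed:
$$\alpha=\mathbb E\Big[\big(g(0)m+\langle\sigma_w,g^\flat(K)u\rangle\big)\big(dm-d\langle\sigma_w,g(K)u\rangle\big)\Big]-\frac\varrho2\,d\langle\sigma_w,K\sigma_w\rangle, \tag{9}$$
where $\varrho=G(0)q/\tilde N+\langle u,R^\flat(K)u\rangle$. Thus
$$\mathcal F(w)=\gamma(w,c(w))\nabla c(w)+E(w,c(w)),\qquad \gamma(w,m)=G(0)m+\langle\sigma_w,G^\flat(K)u\rangle .$$
Both $\gamma$ and $E$ are affine in $m$. By the Cauchy integral formula, their coefficients are norm-continuous in the environment, uniformly for $w\in\bar B$.

**A reference environment.** Define $\tilde N$ and $K$ by averaging over $\pi$. By rotation invariance, $K$ preserves each space $\{x_i\phi(\|x\|)\}$, and has the same spectrum on each. It is injective there. Indeed, $Kv=0$ gives $\langle\sigma_w,v\rangle=0$ on $B$. Differentiating at $w=0$ shows that the odd function $v$ is orthogonal to all polynomials, so $v=0$. Since $K$ is compact, it has on these spaces infinitely many positive eigenvalues, tending to zero.

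There are distinct such eigenvalues $a_1,a_2$ with $\Delta(a_1,a_2)\ne0$. Otherwise the identity theorem, applied in each variable in turn, would give $\Delta\equiv0$. For $i=1,2$, let $v_i=x_i\phi_i(\|x\|)$ be a unit eigenfunction with eigenvalue $a_i$. Then
$$\psi_i(w):=\langle\sigma_w,v_i\rangle=r_i\chi_i(\|w\|)$$
for some function $\chi_i$. The function $\rho\chi_i(\rho)=\mathbb E[v_i(x)\tanh(\rho x_i)]$ is holomorphic on $|\arg\rho|<\pi/4$ and not identically zero. Choose $\rho_0>0$, smaller than the radius of $B$, with $\chi_1(\rho_0)\chi_2(\rho_0)\ne0$.

The function $\langle\sigma_w,K\sigma_w\rangle=\tilde N^{-1}\int\langle\sigma_w,\sigma_{w'}\rangle^2d\pi(w')$ is radial. Its radial derivative is positive for $w\ne0$. To see this, condition on $w^\top x$: both $\langle\sigma_w,\sigma_{w'}\rangle$ and its radial derivative in $w$ have the sign of $w^\top w'$.

Complete the reference environment by
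$$q=1,\qquad u=\kappa(a_1v_1+a_2v_2)=\tilde N^{-1}\!\int\bar c(w)\sigma_w\,d\pi(w),\qquad \bar c=\kappa(\psi_1+\psi_2).$$
As $\kappa\to0$, we have $\varrho\to G(0)/\tilde N$, and only the last term of (9) survives in $E(w,0)$. Fix $\kappa>0$ so small that $|\bar c|\le1$, $\varrho>0$, and
$$|\gamma(w,m)-G(0)m|\le G(0)/2\ \text{ on }\bar B,\qquad w^\top E(w,0)<0\ \text{ on }\partial B. \tag{10}$$

**The contact condition.** In the reference environment, (9) is a form in $(m,r_1,r_2,\rho)$ only. We have
$$\langle\sigma_w,g^\flat(K)u\rangle=\kappa\sum_i(g(a_i)-g(0))\psi_i,\qquad \langle\sigma_w,g(K)u\rangle=\kappa\sum_ia_ig(a_i)\psi_i .$$
Hence
$$d\alpha=-\kappa\sum_ia_i\Delta(a_i,0)\,dm\wedge d\psi_i-\kappa^2\big[(a_2-a_1)\Delta(a_1,a_2)+a_1\Delta(a_1,0)-a_2\Delta(a_2,0)\big]\,d\psi_1\wedge d\psi_2 .$$
The three coefficients cannot all vanish. At $(0,0,0,\rho_0)$, the form $d\alpha$ is therefore a nonzero two-form in $dm,dr_1,dr_2$, while $\alpha$ is a nonzero multiple of $d\rho$. So $\alpha\wedge d\alpha\neq0$ there. The same holds at $(m_0,0,0,\rho_0)$ for a small $m_0\in(0,1)$, where in addition $\gamma>0$. Near this point, $\alpha$ is contact on one of the coordinate three-planes through it.

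Apply Lemma A.1 to the constant map with this value, and then Lemma A.2. We obtain an embedding $\iota$ of $M$ in the interior of $B$, with $\iota(M)\cap-\iota(M)=\emptyset$, and a function $m:M\to(0,1)$ with $\gamma(\iota,m)>0$. Whenever $c\circ\iota=m$, the tangential component of $\mathcal F$ along $\iota(M)$ is $X/\ell_0$, for a constant $\ell_0>0$. Put $\ell=\ell_0\tilde N/2$, with the reference value of $\tilde N$.

**Traps.** Let $\Pi$ be the nearest-point projection onto $\iota(M)\cong M$, and let $\mathcal T$ be the open tube of small radius $\delta$ around $\iota(M)$. By Vitali's covering theorem, there are finitely many disjoint closed balls $B_i$ with the following properties. They have centers $z_i$ and radii $\delta_i\le\delta$, come in antipodal pairs, lie in the interior of $B$, avoid $\pm\overline{\mathcal T}$, and have total $\pi$-mass $1-o(1)$ as $\delta\to0$.

Give $B_i$ a random sign $s_i$ with mean $\bar c(z_i)$, opposite within each pair and independent between pairs. The vector $\sum_is_i\pi(B_i)\sigma_{z_i}$ has mean $\int\bar c\,\sigma_w\,d\pi+o(1)$ and total variance at most $2\max_i\pi(B_i)=o(1)$. Fix signs for which it is within $o(1)$ of that integral.

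For a constant $\Lambda$, and $\delta$ so small that $\Lambda\delta\le1/4$, define
$$c=m\circ\Pi-\frac{\Lambda}{2\delta}\operatorname{dist}(\cdot,\iota(M))^2\ \text{ on }\overline{\mathcal T},\qquad c=s_i\Big(1-\frac{\Lambda}{2\delta_i}\|w-z_i\|^2\Big)\ \text{ on }B_i .$$
Extend $c$ to a smooth odd function with $|c|\le2$ that vanishes near $\partial B$.

Consider environments near the reference one and $\Lambda\delta$ small. Then $\gamma$ is bounded below by a positive constant on $\overline{\mathcal T}$, and by (10) so is $s_i\gamma$ on $B_i$. The outward component of $\mathcal F$ on $\partial\mathcal T$ and on each $\partial B_i$ is thus at most $C_1-C_2\Lambda$, with $C_1,C_2>0$ independent of $\Lambda$ and $\delta$. Fix $\Lambda$ so that this is at most $-1$. Moreover, $D\Pi$ annihilates the gradient of the squared distance. So $D\Pi\,\mathcal F$ tends to $X/\ell_0$ uniformly on $\mathcal T$, as $\delta\to0$ and the environment tends to the reference one.

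Consequently there is a neighborhood $\mathcal U$ of the reference environment, independent of $\delta$, in which the following hold for all small $\delta$:

- $\mathcal F$ points into $B$, $\mathcal T$ and every $B_i$ along their boundaries, with a uniform margin;
- on $\mathcal T$, $\|(2\ell/\tilde N)\,D\Pi\,\mathcal F-X\circ\Pi\|\le\varepsilon/2$.

**Closing the argument.** Call a configuration *good* if all neurons lie in $\bar B$ and each $B_i$ contains at least a fraction $(1-\delta)\pi(B_i)$ of them. The functions averaged in the environment are bounded, and they vary by $O(\delta)$ on each $B_i$. So the environment of every good configuration is within $o(1)$ of the reference one, uniformly in $p$. Fix $\delta$ so that these environments lie in $\mathcal U$ with a margin. By Lemma A.3, choose a polynomial target whose $c_f$ is so $C^1$-close to $c$ that all these properties persist, with $\varepsilon$ in place of $\varepsilon/2$.

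By the law of large numbers, the initial configuration is good with probability tending to one. Almost surely no neuron starts on a boundary. Suppose there were a first time at which a neuron reaches the boundary of one of the sets $B,\mathcal T,B_i$ in which it started. The configuration would still be good at that time, so the velocity of this neuron would point strictly inward. This is impossible. The configuration therefore stays good forever, and the claims follow. □

### A.6 Proof of Theorem 3.7

*Proof.* By Corollary 3.2, Theorem 3.3 applies to (3) for every $p\ge2$. Apply it with a tolerance much smaller than $\varepsilon$, and let $V$ be the resulting field. One block is a map $W\mapsto W+\eta_2\Psi(W,\eta_2)$, where $\Psi$ is smooth and $\Psi(\cdot,0)=TV$.

The sample block has the same form, with $(\bar\mu,\bar\Sigma)$ replaced by empirical versions. By the uniform law of large numbers, these converge with their first two derivatives on a compact neighborhood of $\jmath(M)$. The integrable envelopes are $C(1+|y|)(1+\|x\|^2)$ for labelled points and $C(1+\|z\|^2+\|z'\|^2)$ for pairs. Hence the sample version of $\Psi$ converges in $C^1$, uniformly for small $\eta_2$.

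Apply the discrete Gronwall inequality to the iterates and to their Jacobians. It shows that $\lceil\ell/(T\eta_2)\rceil$ blocks converge in $C^1$, near $\jmath(M)$, to the time-$\ell$ map of $V$, as $\eta_2$ and the sampling error tend to zero. Persistence now gives the first part of the theorem.

For the last claim, take $M=\mathbb R/\mathbb Z$, $X=1/10$ and $\varepsilon=1/20$. Let $h=1/2$ on one arc of length $1/4$ and $h=A+1$ on another. The invariant circle map advances every point by between $1/20$ and $3/20$, so each of its orbits visits both arcs infinitely often. Every orbit from $U$ is asymptotic to one of these orbits. □

### A.7 Proof of Theorem 4.1

*Proof.* In the case $p=2$ of Lemma A.4, the admissible pairs $(a,b_0)$ are dense in the arc $a^2+b_0^2=1$. Choose $b_0>\max h$ close to one. Then shrink $(u,m_*)$ as in A.3, and put $Z_0=(\sqrt{h-u^2},0,b_0)$. At these statistics, $Q=h$ and
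$$\mu^\top\Sigma^{-1}\mu=\frac{u^2}{a}+\frac{h-u^2}{b_0}.$$
For small $u$, this is less than one and within $\varepsilon/2$ of $h$. Lemma A.1 gives a nearby $Z$ with $\zeta=Z^*\alpha$ positive on $X$. We take it so close that $\mu^\top\Sigma^{-1}\mu<1$ still holds, and both this quantity and $Q$ are within $\varepsilon$ of $h$.

Give $M$ the metric $\mathfrak g$ of Lemma A.2, and embed it isometrically in $\mathbb R^D$. On a thin tubular neighborhood with projection $\Pi$, prescribe
$$(m,s,b)(\theta)=Z(\Pi\theta)-\Lambda\operatorname{sign}(\alpha_m)\operatorname{dist}(\theta,M)^2\,(1,0,0).$$
Formula (8) with $A=1$ realizes these statistics by a smooth feature map, with $\mathcal E_{\rm opt}=1-\mu^\top\Sigma^{-1}\mu$.

Along $M$, the statistics have zero normal derivative. The field is therefore tangent to $M$, and it equals $X$ because $\mathfrak g(X,\cdot)=\zeta$. Its linearization along $M$ is a term independent of $\Lambda$, minus $2\Lambda|\alpha_m|$ times the normal projection. For large $\Lambda$, the manifold is normally attracting. □
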